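# Sharp rates for the CLT in the space of nuclear operators – Application to empirical covariance operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Wasserstein distance, in trace norm, between a normalized sum of i.i.d. random operators and its Gaussian limit. The bound applies to every law that satisfies the CLT in the trace class, and it tends to zero. When the scores of an orthogonal expansion of the operator have bounded fourth moments, it gives the exact worst-case rate, up to absolute constants, for every sequence of variances. The proof rests on one Gaussian coupling that controls all initial segments of coordinates at once. For empirical covariance operators with independent scores, under eighth-moment conditions, we give upper and lower bounds that match except for the contribution of the first two eigenvalues.

*Key words:* Nuclear operators; Central limit theorem; Wasserstein distance; Gaussian coupling; Covariance operators

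## 1 About rates in the CLT for covariance operators

Let $X_1,\dots,X_n$ be i.i.d. centered random curves in a real separable Hilbert space $H$. Much of the inference on such data relies on the asymptotic normality of their empirical covariance operator, which Dauxois, Pousse and Romain (1982) established in Hilbert–Schmidt norm. Mas (2018) studied the question in the stronger norm of the trace class $\mathcal C_1$. His Theorem 2 concerns i.i.d. copies $T_a$ of a centered random operator $T$. It states that $S_n=n^{-1/2}\sum_{a\le n}T_a$ converges in law in $\mathcal C_1$ to a Gaussian operator $G$ if, for some orthonormal basis $(e_p)$,

$$\mathcal H:\qquad \sum_p\big(\mathbb E|Te_p|^2\big)^{1/2}<\infty .$$

The proof uses tightness and gives no rate. Our purpose is to find the rate.

By classical results on cotype, every $T$ that satisfies the CLT in $\mathcal C_1$ has an expansion $T=\sum_l\sqrt{\mu_l}\,\eta_lB_l$. Here $(\mu_l)$ is nonincreasing and summable, the scores $\eta_l$ are orthonormal, and the operators $B_l$ are normalized as in Section 2. Theorem 3 bounds the quadratic Wasserstein distance $\mathcal W_2(S_n,G)$ in trace norm with no further assumption. If $\mathbb E\eta_l^4\le\kappa$ for all $l$, the bound becomes

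$$\mathcal W_2(S_n,G)\le C\Big(\sum_l\mu_l\min(1,\kappa l/n)\Big)^{1/2}.\tag{1}$$

Theorem 5 shows that, for every $(\mu_l)$ and $\kappa$, some operator satisfying $\mathcal H$ attains this order for all $n$.

The closest earlier results concern Euclidean norms. Rio (2009) treated the real line. Zhai (2018), Eldan, Mikulincer and Zhai (2020) and Bonis (2020) treated $\mathbb R^d$. Recently Fang, Su, Wang and Wang (2026) and Ruan (2026) obtained fourth-moment bounds for arbitrary covariances. Let $W=\sum_aY_a$ be a sum of independent centered vectors with identity covariance, and fix positive weights $\mu_l$. After rescaling, Theorem 2.1 of Ruan (2026) gives a coupling with a standard Gaussian vector $Z$ such that

$$\sum_l\mu_l\,\mathbb E(W_l-Z_l)^2\le C\sum_a\sum_{l,l'}\sqrt{\mu_l\mu_{l'}}\;\mathbb EY_{al}^2Y_{al'}^2 .\tag{2}$$

Proposition 2 below replaces $\sqrt{\mu_l\mu_{l'}}$ by $\min(\mu_l,\mu_{l'})$, with a single coupling for all nonincreasing weights. The gain in the rate is logarithmic, and it closes the gap with the lower bound. For fixed $\kappa$, (2) gives the rate $n^{-1/2}$ when $\sum\sqrt{\mu_l}<\infty$, whereas the exact worst-case condition is $\sum l\mu_l<\infty$. For $\mu_l=l^{-2}$, (2) with truncation gives $n^{-1/2}\log n$, whereas the exact worst-case order is $n^{-1/2}\sqrt{\log n}$.

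Section 4 turns to covariance operators with independent scores, where the rate can be determined for each law. Dependent sequences are not considered.

## 2 Trace class operators and their Gaussian limits

We write $\|\cdot\|_p$ for the Schatten norms and $(u\otimes v)(x)=\langle u,x\rangle v$. For $r=1,2$, let $\mathcal W_r(S,G)$ be the infimum of $(\mathbb E\|S-G\|_1^r)^{1/r}$ over all couplings. The letters $c,C$ denote positive constants, which are absolute until Section 4.

We use the following standard facts (see Bhatia (1997)).

- $\|M\|_1\le\sum_p|Me_p|$ and $\|M\|_1\le(\operatorname{rank}M)^{1/2}\|M\|_2$.
- Pinching: $\sum_k\|Q_kMQ_k\|_1\le\|M\|_1$ for mutually orthogonal projections $Q_k$.
- Lidskii's inequality: the $\ell^p$ distance between the ordered eigenvalues of symmetric matrices $M,M'$ is at most $\|M-M'\|_p$.

Let $\mu=(\mu_l)_{l\ge1}$ be nonnegative, nonincreasing and summable. Our assumption is the following.

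$\mathcal H(\mu)$: *$T=\sum_l\sqrt{\mu_l}\,\eta_lB_l$, where the $\eta_l$ are centered orthonormal real random variables and the $B_l\in\mathcal C_1$ satisfy $\|\sum_lx_lB_l\|_1^2\le\sum_lx_l^2$ for all finite real sequences $(x_l)$.*

The scores need not be independent. A finite expansion is completed with independent signs and $\mu_l=0$. The Gaussian operator with the covariance of $T$ is $G=\sum_l\sqrt{\mu_l}\,Z_lB_l$, with $Z_l$ i.i.d. standard normal. The next proposition is classical in substance.

**Proposition 1** *Assumption $\mathcal H$ implies $\mathcal H(\mu)$ with $\sum_l\mu_l=\big(\sum_p(\mathbb E|Te_p|^2)^{1/2}\big)^2$. More generally, every $T$ that satisfies the CLT in $\mathcal C_1$ satisfies $\mathcal H(\mu)$ for some $\mu$.*

**Proof.** Put $\tau_p=(\mathbb E|Te_p|^2)^{1/2}$ and $w_p=\tau_p/\sum_q\tau_q$, and discard the columns with $\tau_p=0$. The Hilbert norm $\|M\|_w^2=\sum_p|Me_p|^2/w_p$ dominates the trace norm, and $\mathbb E\|T\|_w^2=(\sum\tau_p)^2$. The Karhunen–Loève expansion of $T$ for this norm proves the first claim.

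For the second, $\mathcal C_1$ has cotype 2 (Tomczak-Jaegermann (1974)). In such a space every centered Gaussian law is the image of a Gaussian law on a Hilbert space under a bounded map (Chobanjan and Tarieladze (1977)). We may take this map to be an injective contraction. Hence the limit has the form $G=\sum\sqrt{\mu_l}Z_lB_l$, and each $Z_l$ with $\mu_l>0$ lies in the $L^2$ closure of the variables $\operatorname{tr}(UG)$, $U$ bounded. Since $T$ and $G$ have the same covariance, $\operatorname{tr}(UG)\mapsto\operatorname{tr}(UT)$ is an isometry. The images $\eta_l$ of the $Z_l$ give the expansion. ■

## 3 Main results

### 3.1 One coupling for all initial segments

Let $P_m$ be the projection on the first $m$ coordinates, and set $\Psi(r)=r^2\min(1,r^2)$.

**Proposition 2** *Let $1\le d\le\infty$, and let $Y_1,\dots,Y_n$ be independent centered random vectors in $\mathbb R^d$ whose sum $W$ has identity covariance. There is a coupling of $W$ with a vector $Z$ of i.i.d. standard normal variables such that, for every finite $m\le d$,*

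$$\mathbb E|P_m(W-Z)|^2\le C\sum_{a=1}^n\mathbb E\Psi(|P_mY_a|).\tag{3}$$

We follow Bonis (2020) in combining the Ornstein–Uhlenbeck interpolation with the resampling of one summand. Bessel's inequality is used in this context by Fang, Su, Wang and Wang (2026). The new ingredient is identity (6): resampling the first coordinates of a summand has the same effect on the law as resampling the remaining ones. It lets us move the first coordinates by a small drift while the others move by jumps.

**Proof.** *Step 1: reductions.* Couplings with convergent marginals are tight, and the left side of (3) is lower semicontinuous. So we may assume $d<\infty$.

We may also assume that each $Y_a$ takes finitely many values. Indeed, replace $Y_a$ by its conditional expectation on a fine finite partition, and multiply by the inverse square root of the covariance of the new sum. These approximations converge in $L^2$. The right side of (3) then converges, because $\Psi$ is continuous and $\Psi(r)\le r^2$.

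Split $\{1,\dots,d\}$ into consecutive blocks. Write $x^k$, $x^{<k}$ and $x^{\le k}$ for the projections of $x$ on block $k$, on the earlier blocks, and on their union. Let $(Y_a')$ be an independent copy of $(Y_a)$, and put $D_a=Y_a'-Y_a$. Let $\nu_a$ be the law of $D_a$ and $\nu=\sum_a\nu_a$. The measure $\nu$ is symmetric and $\int xx^\top\nu(dx)=2I$. We shall construct a coupling such that, for all $k$,

$$\mathbb E|W^k-Z^k|^2\le C\Lambda_k,\qquad \Lambda_k=\int\Psi(|x^{\le k}|)\,\nu(dx).\tag{4}$$

This implies (3). Denote the sum in (3) by $\beta_m$, which is positive and nondecreasing in $m$. Take as blocks the level sets of $m\mapsto\lceil\log_2\beta_m\rceil$. Since $\Psi$ is increasing and $\Psi(2r)\le16\Psi(r)$, the block of level $j$ has $\Lambda_k\le32\cdot2^j$. Summing (4) over the levels up to that of $m$ gives (3).

*Step 2: an evolution equation.* Let $g$ be a standard Gaussian vector independent of $(Y_a,Y_a')_a$. For $t>0$ set

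$$\alpha=e^{-t},\qquad\sigma=\sqrt{1-\alpha^2},\qquad\theta=\alpha/\sigma,\qquad F_t=\alpha W+\sigma g .$$

Then $\theta^2\le1/(2t)$. For $f$ bounded and $C^1$ with bounded gradient,

$$\frac d{dt}\mathbb Ef(F_t)=\alpha\,\mathbb E\Big\langle\nabla f(F_t),\ \theta g+\sum_aD_a\Big\rangle,\tag{5}$$

because $\mathbb E(\sum_aD_a\mid W,g)=-W$. Define

$$\chi_k(x)=\mathbf 1\{|x^{\le k}|^2\le t\},\qquad x^-=\sum_k\chi_k(x)x^k,\qquad x^+=x-x^- .$$

Exchanging $Y_a$ and $Y_a'$ sends $F_t$ to $F_t+\alpha D_a$ and $D_a^-$ to $-D_a^-$. Therefore

$$\mathbb Ef(F_t+\alpha D_a^-)=\mathbb Ef(F_t+\alpha D_a^+).\tag{6}$$

We travel from $F_t$ to $F_t+\alpha D_a^-$ one block at a time, in increasing order. For $0\le u\le1$ write $y_u=x^{<k}+ux^k$, and put

$$\mathcal E_k(x,g)=\int_0^1\exp\big(\theta\langle y_u,g\rangle-\theta^2|y_u|^2/2\big)\,du .$$

A shift of $F_t$ by $\alpha y$ is a shift of $g$ by $\theta y$. Since $\chi_k$ is nonincreasing in $k$, the Gaussian shift formula gives

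$$\mathbb E\big[f(F_t+\alpha D_a^-)-f(F_t)\big]=\alpha\,\mathbb E\Big\langle\nabla f(F_t),\sum_k\chi_k(D_a)\,\mathcal E_k(D_a,g)\,D_a^k\Big\rangle .$$

Combining this with (5) and (6), we obtain

$$\frac d{dt}\mathbb Ef(F_t)=\alpha\,\mathbb E\langle\nabla f(F_t),V_t\rangle+\sum_a\mathbb E\big[f(F_t+\alpha D_a^+)-f(F_t)-\alpha\langle\nabla f(F_t),D_a^+\rangle\big],\tag{7}$$

where

$$V_t^k=\theta g^k+\sum_aD_a^k\,\psi_k(D_a,g),\qquad\psi_k=2-\chi_k-\chi_k\mathcal E_k .$$

*Step 3: the size of the drift.* We have $g^k=\int x^k\langle x^{<k}+x^k/2,g\rangle\,\nu(dx)$. By the symmetry of $\nu$, only the odd part of $\psi_k(\cdot,g)$ contributes to $\int x^k\psi_k\,d\nu$. Hence

$$V_t^k=U_t^k+\int x^k\phi_k(x,g)\,\nu(dx),\tag{8}$$

with

$$U_t^k=\sum_a\Big(D_a^k\psi_k(D_a,g)-\int x^k\psi_k(x,g)\,\nu_a(dx)\Big),$$

$$\phi_k(x,g)=\int_0^1\Big(\theta\langle y_u,g\rangle-\chi_k(x)\,e^{-\theta^2|y_u|^2/2}\sinh\big(\theta\langle y_u,g\rangle\big)\Big)du .$$

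For a standard normal variable $\gamma$ and $0\le s\le1$,

$$\mathbb E\big(e^{s\gamma-s^2/2}-1\big)^2=e^{s^2}-1\le2s^2,\qquad\mathbb E\big(s\gamma-e^{-s^2/2}\sinh(s\gamma)\big)^2=\sinh(s^2)-s^2\le s^6 .$$

Write $r=|x^{\le k}|$, so that $\theta^2|y_u|^2\le r^2/(2t)$. Treating the cases $r^2\le t$ and $r^2>t$ separately, we get

$$\mathbb E\psi_k(x,g)^2\le4\min(1,r^2/t),\qquad\|\phi_k(x,g)\|_{L^2}\le\min\big(rt^{-1/2},\,r^3t^{-3/2}\big).\tag{9}$$

Given $g$, the terms of $U_t^k$ are independent and centered. Therefore

$$\mathbb E|U_t^k|^2\le4\int r^2\min(1,r^2/t)\,\nu(dx)\le4(1+1/t)\Lambda_k.\tag{10}$$

*Step 4: a process with these marginals.* Fix $0<t_0<t_1$ and $0<\delta<1$. To obtain bounded coefficients, take an event $E$ of probability $1-\delta$, independent of everything else. Let $\tilde F_t=F_t$ on $E$ and $\tilde F_t=2g$ off $E$. Set

$$v_t(z)=\mathbb E(\mathbf 1_EV_t\mid\tilde F_t=z),\qquad J_t(z,\cdot)=\sum_a\mathbb P(E,\ \alpha D_a^+\in\cdot\mid\tilde F_t=z).$$

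By (7), the laws of $\tilde F_t$ solve the forward equation for the generator

$$f\mapsto\alpha\langle\nabla f(z),v_t(z)\rangle+\int\big[f(z+y)-f(z)-\langle\nabla f(z),y\rangle\big]J_t(z,dy).$$

At each time there are finitely many possible jumps, with total rate at most $n$. The rates and $v_t$ are ratios. Their numerators are finite mixtures of Gaussian densities of variance $\sigma^2\le1$ with bounded centers, multiplied by affine functions. Their denominator is the density of $\tilde F_t$, which is at least $\delta$ times the $N(0,4I)$ density. So they are smooth in $z$, bounded, and have bounded gradients, uniformly on $[t_0,t_1]$.

Consequently there is a piecewise deterministic Markov process $(\zeta_t)_{t_0\le t\le t_1}$ with this generator, started from the law of $\tilde F_{t_0}$. We claim that $\zeta_t$ and $\tilde F_t$ have the same law. The difference $\Delta_t$ of the two laws solves the forward equation and vanishes at $t_0$. Testing it against functions transported by the flow of the total drift removes the first-order term and leaves

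$$\|\Delta_t\|_{TV}\le2n\int_{t_0}^t\|\Delta_s\|_{TV}\,ds .$$

Gronwall's lemma proves the claim.

*Step 5: the displacement.* Let $M$ be the compensated sum of the jumps of $\zeta$ on $[t_0,t_1]$. By (8),

$$\zeta_{t_1}^k-\zeta_{t_0}^k=M^k+\int_{t_0}^{t_1}e^{-t}u_t(\zeta_t)\,dt+\int x^kh(x)\,\nu(dx),$$

where

$$u_t(z)=\mathbb E(\mathbf 1_EU_t^k\mid\tilde F_t=z),\qquad h(x)=\int_{t_0}^{t_1}e^{-t}\,\mathbb E\big(\mathbf 1_E\phi_k(x,g)\mid\tilde F_t=z\big)\Big|_{z=\zeta_t}dt .$$

The martingale isometry gives

$$\mathbb E|M^k|^2\le\int_0^\infty e^{-2t}\int|x^k|^2\mathbf 1\{r^2>t\}\,\nu(dx)\,dt\le\Lambda_k .$$

By (10) and the inequalities of Jensen and Minkowski, the second term has $L^2$ norm at most

$$2\Lambda_k^{1/2}\int_0^\infty e^{-t}(1+1/t)^{1/2}dt=C\Lambda_k^{1/2}.$$

In the same way, (9) gives

$$\|h(x)\|_{L^2}\le\int_0^\infty e^{-t}\min(rt^{-1/2},r^3t^{-3/2})\,dt\le4\min(r,r^2).$$

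The functions $x\mapsto x_l/\sqrt2$ are orthonormal in $L^2(\nu)$. Bessel's inequality therefore yields

$$\mathbb E\Big|\int x^kh(x)\,\nu(dx)\Big|^2\le2\int\mathbb Eh(x)^2\,\nu(dx)\le32\Lambda_k .$$

Thus $\mathbb E|\zeta_{t_1}^k-\zeta_{t_0}^k|^2\le C\Lambda_k$ for every $k$. Let $t_0\to0$, $t_1\to\infty$ and $\delta\to0$. Any limit point of the laws of $(\zeta_{t_0},\zeta_{t_1})$ is a coupling satisfying (4). ■

### 3.2 The rate in the i.i.d. case

**Theorem 3** *Assume $\mathcal H(\mu)$ and put $\rho_m=\eta_1^2+\dots+\eta_m^2$. For every $n$,*

$$\mathcal W_2(S_n,G)^2\le C\sum_{m\ge1}(\mu_m-\mu_{m+1})\,\mathbb E\big[\rho_m\min(1,\rho_m/n)\big],\tag{11}$$

*and the right side tends to zero as $n\to\infty$. If moreover $\mathbb E\eta_l^4\le\kappa$ for all $l$, then (1) holds.*

**Proof.** Apply Proposition 2 with $d=\infty$ to $n$ independent copies of $n^{-1/2}(\eta_l)_l$. The sum in (3) equals $\mathbb E[\rho_m\min(1,\rho_m/n)]$. By $\mathcal H(\mu)$ and summation by parts,

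$$\|S_n-G\|_1^2\le\sum_l\mu_l(W_l-Z_l)^2=\sum_m(\mu_m-\mu_{m+1})|P_m(W-Z)|^2 .$$

This proves (11). Since $\sum_m(\mu_m-\mu_{m+1})\mathbb E\rho_m=\sum_l\mu_l<\infty$, dominated convergence shows that the bound tends to zero.

Under the fourth-moment condition, $\mathbb E\rho_m^2\le\kappa m^2$. Hence

$$\mathbb E[\rho_m\min(1,\rho_m/n)]\le m\min(1,\kappa m/n)\le2\sum_{l\le m}\min(1,\kappa l/n).$$

A second summation by parts gives (1). ■

By Proposition 1, Theorem 3 contains Theorem 2 of Mas (2018). When the matrix entries of $T$ are uncorrelated, the rate is obtained by damping the terms of the series in $\mathcal H$.

**Corollary 4** *Assume $\mathcal H$. Suppose that $\langle Te_p,e_i\rangle=\sigma_{ip}\eta_{ip}$, where $\sigma_{ip}\ge0$ and the $\eta_{ip}$ are centered and orthonormal with $\mathbb E\eta_{ip}^4\le\kappa$. For every enumeration $\ell(i,p)$ of the pairs $(i,p)$ by the positive integers,*

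$$\mathcal W_2(S_n,G)\le C\sum_p\Big(\sum_i\sigma_{ip}^2\min\big(1,\kappa\,\ell(i,p)/n\big)\Big)^{1/2}.$$

**Proof.** Let $c_p$ be the $p$-th term of the series. Discard the zero columns and put $w_p=c_p/\sum_qc_q$. With $B_{ip}=\sqrt{w_p}\,e_p\otimes e_i$, assumption $\mathcal H(\mu)$ holds for the decreasing rearrangement $\mu$ of $(\sigma_{ip}^2/w_p)$. This family is summable because $\sum_i\sigma_{ip}^2\le nc_p^2$. Decreasing rearrangement can only reduce the sum in (1), so that sum is at most $\sum_pc_p^2/w_p=(\sum_pc_p)^2$. ■

### 3.3 Optimality

The lower bound uses the lattice obstruction of Zhai (2018) at every dyadic scale.

**Theorem 5** *Let $H$ be infinite dimensional. For every nonnegative, nonincreasing and summable $\mu$ and every $\kappa\ge1$, there is an operator $T$ satisfying $\mathcal H$ and $\mathcal H(\mu)$, with $\mathbb E\eta_l^4=\kappa$ for all $l$, such that for all $n$*

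$$\mathcal W_2(S_n,G)\ge\mathcal W_1(S_n,G)\ge c\Big(\sum_l\mu_l\min(1,\kappa l/n)\Big)^{1/2}.$$

**Proof.** Let $I_k=\{l:2^k\le l<2^{k+1}\}$ for $k\ge0$. Independently for each $k$, take $(\eta_l)_{l\in I_k}=\sqrt\kappa\,b_kh_k$. Here $h_k$ is a uniformly chosen row of a Hadamard matrix of order $2^k$. The variable $b_k$ is independent of $h_k$, equals $\pm1$ with probability $1/(2\kappa)$ each, and is $0$ otherwise. The scores are then centered and orthonormal, with fourth moment $\kappa$.

Take $B_l=e_1\otimes e_l$. The operator $T$ has a single nonzero column, so $\mathcal H$ holds, and $\|\sum x_lB_l\|_1^2=\sum x_l^2$.

Let $W^k$ and $Z^k$ be the scores of $S_n$ and $G$ on $I_k$. In the orthonormal basis of normalized Hadamard rows, the coordinates of $W^k$ belong to $s_k\mathbb Z$, with $s_k=(\kappa2^k/n)^{1/2}$. A standard normal variable is at mean distance at least $c\min(1,s)$ from $s\mathbb Z$. Under any coupling, therefore,

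$$\mathbb E|W^k-Z^k|\ge c\,2^{k/2}\min(1,s_k).$$

Jensen's inequality gives

$$\big(\mathbb E\|S_n-G\|_1\big)^2\ge\sum_k\mu_{2^{k+1}-1}\big(\mathbb E|W^k-Z^k|\big)^2\ge c\sum_k\mu_{2^{k+1}-1}\,2^k\min(1,\kappa2^k/n).$$

Up to a constant, the $k$-th term dominates the part of $\sum_l\mu_l\min(1,\kappa l/n)$ indexed by $I_{k+1}$. The term $k=0$ also covers $l=1$. ■

**Remark 6** For fixed $\kappa$ and $\mu_l\asymp l^{-b}$, the worst-case rate is $n^{-(b-1)/2}$ if $1<b<2$, $(\log n/n)^{1/2}$ if $b=2$, and $n^{-1/2}$ if $b>2$. Theorem 5 also shows that no rate follows from $\mathcal H$ alone.

## 4 Application to empirical covariance operators

Let $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$, and let $\Gamma=\mathbb E(X\otimes X)$. From now on

$$S_n=n^{-1/2}\sum_{a\le n}(X_a\otimes X_a-\Gamma).$$

Theorem 3 applies whenever the CLT holds. For independent scores, the rank-one structure lets us find the rate for each law.

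$\mathcal A$: *the $\xi_j$ are independent, centered and of unit variance. With $s_j^2=\operatorname{Var}(\xi_j^2)$, they satisfy $\mathbb E\xi_j^8\le\kappa$ and $\mathbb E(\xi_j^2-1)^4\le\kappa s_j^4$.*

Any i.i.d. standardized scores with a finite eighth moment satisfy $\mathcal A$ for some $\kappa$. In this section constants depend only on $\kappa$, and $\varepsilon_j=\min(1,j/n)$.

Let $x_j=(\xi_{aj})_{a\le n}\in\mathbb R^n$ be the sample of the $j$-th score. The entries of $S_n$ are $\sqrt{\lambda_i\lambda_j}\,A_{ij}$, where

$$A_{ij}=n^{-1/2}\big(\langle x_i,x_j\rangle-n\mathbf 1_{i=j}\big).$$

The Gaussian limit $G$ has entries $\sqrt{\lambda_i\lambda_j}\,N_{ij}$. The array $N$ is symmetric, with independent centered Gaussian entries for $i\le j$, of variance $1$ off the diagonal and $s_j^2$ on it.

### 4.1 Wishart matrices

Gaussian approximation of finite sections of $A$ was studied by Bubeck, Ding, Eldan and Rácz (2016), Bubeck and Ganguly (2018), Mikulincer (2020) and Fang and Koike (2022), in total variation or in Euclidean distances. We borrow two ideas from this literature: revealing the columns one at a time, and detecting non-normality through the trace of the cube. The orthogonalization below is that of Bartlett's decomposition.

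**Lemma 7** *Under $\mathcal A$ there is a coupling of $A$ and $N$ such that, for all $m\le j$,*

$$\sum_{i\le m}\mathbb E(A_{ij}-N_{ij})^2\le Cm\varepsilon_m.\tag{12}$$

**Proof.** Let $q=\lfloor n/4\rfloor$ and $f_0=n^{-1/2}(1,\dots,1)$. For $1\le i\le q$, let $Q_i$ be the projection orthogonal to $f_0,\dots,f_{i-1}$, and put $f_i=Q_ix_i/|Q_ix_i|$. If $Q_ix_i=0$, choose measurably a unit vector in the range of $Q_i$.

Given the earlier columns, $|Q_ix_i|^2$ has mean $n-i$ and variance at most $Cn$, while $|(I-Q_i)x_i|^2$ has mean $i$. Hence

$$\mathbb E|n^{-1/2}x_i-f_i|^2\le i/n+\mathbb E\big(|Q_ix_i|^2/n-1\big)^2\le Ci/n.\tag{13}$$

Each coordinate of $Q_ix_i$ has fourth moment at most $C$, and Chebyshev's inequality gives $\mathbb P(|Q_ix_i|^2<n/2)\le C/n$. Since $\sum_af_{ia}^4\le1$ always holds,

$$\mathbb E\sum_af_{ia}^4\le C/n.\tag{14}$$

Suppose that the first $j-1$ columns of $N$ have been constructed, up to the diagonal. Condition on them and on $x_1,\dots,x_{j-1}$. With $q_j=\min(j-1,q)$, consider the independent centered vectors

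$$Y_a=\Big(\xi_{aj}f_{1a},\ \dots,\ \xi_{aj}f_{q_ja},\ \frac{\xi_{aj}^2-1}{s_j\sqrt n}\Big),\qquad a\le n.$$

The last coordinate is omitted if $s_j=0$. Their sum $W$ has identity covariance, because $f_0,\dots,f_{q_j}$ are orthonormal.

Couple $W$ with $Z$ by Proposition 2. The coupling can be chosen measurably in $(f_i)$, since the admissible couplings form a closed graph with nonempty compact sections. By (3), (14) and $\mathcal A$, the unconditional error satisfies

$$\mathbb E|P_m(W-Z)|^2\le Cm\sum_{i\le m}\sum_a\mathbb EY_{ai}^4\le Cm^2/n.\tag{15}$$

Set $N_{ij}=Z_i$ for $i\le q_j$, and $N_{jj}=s_jZ_{q_j+1}$, or $N_{jj}=0$ if $s_j=0$. Fill the positions $q_j<i<j$ with new independent standard normal variables. The conditional law of this column does not depend on the past, so $N$ has the required law.

For $i\le q_j$ we have $A_{ij}-W_i=\langle n^{-1/2}x_i-f_i,x_j\rangle$, whose second moment is bounded by (13). Also $A_{jj}=s_jW_{q_j+1}$ when $s_j>0$, and $A_{jj}=0$ otherwise. Together with (15), this proves (12) for $m\le q$. For $m>q$ we have $\varepsilon_m\ge1/4$, and (12) holds because all entries have bounded variance. ■

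**Lemma 8** *Assume $\mathcal A$. Let $A$ and $N$ be restricted to any set of $d\ge3$ indices. Under every coupling,*

$$\mathbb E\|A-N\|_1\ge c\,d^{3/2}\varepsilon_d^{1/2}.$$

**Proof.** Write $M^\circ$ for $M$ with its diagonal removed, so that $\|M^\circ\|_1\le2\|M\|_1$. Let $U$ and $V$ be uniformly chosen eigenvalues of $A^\circ/\sqrt d$ and $N^\circ/\sqrt d$. Direct computation gives

$$\mathbb EV^2=1-\frac1d,\qquad\mathbb EV^3=0,\qquad\mathbb EU^3=\frac{d(d-1)(d-2)}{d^{5/2}\sqrt n}\ge\frac29\sqrt{d/n}.$$

To bound the sixth moment, expand

$$\operatorname{tr}(A^\circ)^6=n^{-3}\sum\prod_{s=1}^6\xi_{a_si_s}\xi_{a_si_{s+1}},\qquad i_s\ne i_{s+1},\quad i_7=i_1 .$$

A term has nonzero mean only if each pair $(a,i)$ in it occurs at least twice. The distinct pairs then form a connected bipartite graph with at most six edges, hence at most seven vertices. Each sample index $a$ has at least two neighbours, so there are at most three such indices. The number of these terms is therefore at most $Cn^3d^4(1+d/n)^2$. No pair occurs more than six times, so each mean is bounded by $C$. Thus $\mathbb EU^6\le C(1+d/n)^2$. Letting $n\to\infty$ with $d$ fixed gives $\mathbb EV^6\le C$.

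By Hölder's inequality $\mathbb E|V|\ge c$, so $\mathbb E\|N\|_1\ge cd^{3/2}$. On the other hand, $A+\sqrt nI$ is positive semidefinite, so $\mathbb E\|A\|_1\le2d\sqrt n$. This proves the lemma for $d\ge Kn$, where $K=K(\kappa)$ is large enough.

Now let $d<Kn$. Couple $U$ and $V$ monotonically, which is optimal in both $L^1$ and $L^2$. Lemma 7, applied to these $d$ scores, gives a coupling with $\mathbb E\|A^\circ-N^\circ\|_2^2\le Cd^3/n$. By Lidskii's inequality, $\|U-V\|_{L^2}\le C\sqrt{d/n}$. The sixth-moment bounds and Hölder's inequality now yield

$$\tfrac29\sqrt{d/n}\le\mathbb E|U^3-V^3|\le C\|U-V\|_{L^{3/2}}\le C\|U-V\|_{L^1}^{1/3}\,(d/n)^{1/3}.$$

Hence $\|U-V\|_{L^1}\ge c\sqrt{d/n}$. By Lidskii's inequality again, every coupling of the matrices satisfies $\mathbb E\|A^\circ-N^\circ\|_1\ge d^{3/2}\|U-V\|_{L^1}$. ■

### 4.2 Covariance operators

**Theorem 9** *Assume $\mathcal A$ and $\sum_j\sqrt j\,\lambda_j<\infty$. Then $G$ is a Gaussian element of $\mathcal C_1$ and, for every $n$,*

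$$c\sum_{j\ge3}\lambda_j\sqrt{j\varepsilon_j}\ \le\ \mathcal W_1(S_n,G)\ \le\ \mathcal W_2(S_n,G)\ \le\ C\sum_{j\ge1}\lambda_j\sqrt{j\varepsilon_j}.$$

**Proof.** For the upper bound, use the coupling of Lemma 7. Let $R_k$ be the part of the array $S_n-G$ with $2^k\le i<2^{k+1}$ and $j\ge i$. It has rank at most $2^k$, and (12) gives

$$\mathbb E\|R_k\|_2^2\le C2^k\varepsilon_{2^k}\lambda_{2^k}\sum_{l\ge k}2^l\lambda_{2^l}.$$

Put $\omega_k=2^{3k/2}\lambda_{2^k}\varepsilon_{2^k}^{1/2}$. Since $\varepsilon_{2^k}\le\varepsilon_{2^l}$ for $k\le l$,

$$\big(\mathbb E\|R_k\|_1^2\big)^{1/2}\le C\sum_{l\ge k}2^{(k-l)/4}\sqrt{\omega_k\omega_l}.$$

The sum over $k$ is at most $C\sum_k\omega_k$, which is at most $C\sum_j\lambda_j\sqrt{j\varepsilon_j}$ by the monotonicity of $(\lambda_j)$. The strictly lower triangular part is handled by transposition. The series of blocks thus converges absolutely in $L^2(\Omega;\mathcal C_1)$. This proves the upper bound and shows that $G\in\mathcal C_1$ almost surely.

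For the lower bound, take $K_0=\{1,2,3\}$ and $K_k=\{j:3\cdot2^{k-1}<j\le3\cdot2^k\}$ for $k\ge1$. Under any coupling, pinching and Lemma 8 give

$$\mathbb E\|S_n-G\|_1\ge\sum_k\lambda_{3\cdot2^k}\,\mathbb E\big\|(A-N)_{K_k\times K_k}\big\|_1\ge c\sum_k\lambda_{3\cdot2^k}\,2^{3k/2}\varepsilon_{2^k}^{1/2}.$$

Up to a constant, the $k$-th term dominates the sum of $\lambda_j\sqrt{j\varepsilon_j}$ over $3\cdot2^k\le j<3\cdot2^{k+1}$. ■

**Remark 10** If $\lambda_3>0$, the two bounds differ by at most a factor $C\lambda_1/\lambda_3$. Under $\mathcal A$, the distance is $O(n^{-1/2})$ if and only if $\sum_jj\lambda_j<\infty$. For $\lambda_j\asymp j^{-b}$, its exact order is

$$n^{3/2-b}\quad(3/2<b<2),\qquad n^{-1/2}\log n\quad(b=2),\qquad n^{-1/2}\quad(b>2).$$

**Remark 11** Proposition 5 of Mas (2018) allows dependent scores but requires $\sum_j\sqrt{\lambda_j}<\infty$. Under $\mathcal A$, that condition places us in the $n^{-1/2}$ regime. It fails for Brownian motion on $[0,1]$, where $\lambda_j\asymp j^{-2}$. For this process Theorem 9 gives the CLT in trace norm at the exact rate $n^{-1/2}\log n$.
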